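# A relaxed SQP method with multiplier selection for bilevel programs with degenerate convex lower levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel programs whose lower-level problem is convex and satisfies Slater's condition. Du, Xu and Duan proved that an interior-penalty SQP method accumulates at C-stationary points if, among other hypotheses, its multipliers are bounded. The multipliers attached to the lower-level constraints can diverge when the active gradients are dependent. We remove the hypothesis on them by selecting the lower-level multiplier together with the step. The new subproblem is a fixed-point problem, always solvable but more expensive than a quadratic program. Assume that the iterates are bounded and that the Hessian approximations are bounded and uniformly positive definite. Then every accumulation point of the iterates at which the barrier parameter is reduced satisfies a Fritz John condition of M-type, whose nontriviality does not involve the multipliers of the lower-level constraints. Suppose also that the lower-level objective has a positive definite Hessian in its own variable, and that the upper-level constraints are affine, or convex and strictly feasible, in the upper-level variable alone. Then the point is feasible and M-stationary, with no further constraint qualification. Under the same assumptions on the data, these stationarity conditions are necessary for local optimality.

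**Keywords:** bilevel program; interior penalty; sequential quadratic programming; M-stationarity; nonunique multipliers

**MR Subject Classification:** 90C30; 90C33; 90C55

## §1 Introduction

In a bilevel program, some of the variables must solve a second optimization problem that depends on the others. Such models describe hierarchical decisions in economics, transportation and engineering (see [2]). This paper studies

$$
(\mathrm{BP})\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad G(x,y)\le0,\quad y\in S(x),
$$

where $S(x)$ is the solution set of

$$
(\mathrm P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0 .
$$

Here $x\in\mathbf R^{n_1}$ and $y\in\mathbf R^{n_2}$. The functions $F$ and $G=(G_1,\dots,G_m)$ are $C^1$. The functions $f$ and $g=(g_1,\dots,g_l)$ are $C^2$ and convex in $y$. The nonempty set $X=\{x:h(x)\le0\}$ is given by finitely many convex $C^1$ functions that are either all affine or all negative at some point. We allow $m=0$, and $X=\mathbf R^{n_1}$ gives the problem of [1]. The feasible set of (BP) is denoted by $\mathcal F$.

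Most algorithms start from one of three single-level reformulations. The first substitutes a unique lower-level solution $y(x)$ into $F$. It is usually analyzed under a constant rank condition [3]. The barrier smoothing method of [4] assumes the linear independence constraint qualification (LICQ) and a strong second-order condition.

The second uses the lower-level value function [5] or a gap function. Bai, Zeng and Zhang [6] recently obtained M-stationary accumulation points in this way, even with an unbounded multiplier for the gap constraint. They assume the Mangasarian–Fromovitz condition for programs with equilibrium constraints (MPEC-MFCQ) at the limit.

The third uses the Lagrangian $L(x,y,u)=f(x,y)+u^\top g(x,y)$:

$$
(\mathrm{KP})\qquad \min_{x,y,u}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ G(x,y)\le0,\ \ \nabla_yL(x,y,u)=0,\ \ 0\le u\perp g(x,y)\le0 .
$$

For such problems, [7] computes B-stationary points under MPEC-MFCQ, using subproblems with complementarity constraints. The methods of [8, 9] reach C- or M-stationary points under weaker, asymptotic regularity conditions.

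These qualifications do not follow from good behavior of $(\mathrm P_x)$. MPEC-MFCQ fails at every $u$ as soon as the active gradients $\nabla g_i$ are dependent. For $g$ independent of $x$, the papers [10, 11] show that an error bound can hold in the variables $(x,y)$ while the corresponding qualification for (KP) fails at every $u$. This led Gfrerer and Ye [12] to optimality conditions of a different form.

Following [13], Du, Xu and Duan [1] replace $y\in S(x)$ by the equation $\nabla_yf^r_\varepsilon(x,y)=0$, where

$$
f^r_\varepsilon(x,y)=f(x,y)-\varepsilon\sum_{i=1}^l\ln(-g_i(x,y))+\tfrac{\varepsilon r}2\|y\|^2. \tag{1}
$$

They apply sequential quadratic programming (SQP) to the resulting problem $(\mathrm P^\varepsilon)$. Their main result [1, Theorem 3.3] gives weakly stationary accumulation points, which are C-stationary for (KP) in the usual terminology. It assumes boundedness of the SQP multipliers $\lambda_k,\mu_k$ and of

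$$
p_i^k=\varepsilon_k\,\nabla_yg_i(x_k,y_k)^\top\mu_k\big/g_i(x_k,y_k)^2. \tag{2}
$$

These bounds are derived from a linear independence condition in [1, Theorem 3.4]. Without the bound on (2), even exact KKT points of $(\mathrm P^\varepsilon)$ can converge to a nonstationary point (Example 4.1).

We design a method that needs no such bound. Under the lower-level Slater condition we prove the following. The first two statements assume bounded iterates and the condition of [1] on the Hessian approximations. They concern Variant A of the method and the iterates at which $\varepsilon$ is reduced.

1. Every accumulation point satisfies a Fritz John condition in which the multipliers of $F$, $G$ and $\nabla_yL$ are not all zero. The point is feasible and M-stationary if the counterparts of $\lambda_k,\mu_k$ are bounded, or if a qualification on these two multipliers alone holds (Theorem 3.3). At feasible points this qualification is strictly weaker than MPEC-MFCQ.
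2. If $m=0$ and $\nabla^2_{yy}f$ is positive definite, every accumulation point is feasible and M-stationary. No rank condition and no qualification for (KP) is needed (Corollary 3.1).
3. Every local minimizer of (BP) satisfies the same Fritz John condition. Under an error bound in $(x,y)$ alone, it is M-stationary for (KP) at some lower-level multiplier (Theorem 3.5).

To our knowledge these statements are new, and the second is new even for C-stationarity. The price is a harder subproblem, for which we claim no complexity bound. We also do not claim B-stationarity, which [7] obtains under its stronger hypothesis.

Several ingredients come from earlier work. Selecting multipliers by a linear program with second-order terms is classical in sensitivity analysis [14]. Halkin [15] used Brouwer's theorem to prove a multiplier rule. Sign conditions between M- and strong stationarity, such as (8) below, were introduced by Harder [16] under a Guignard-type qualification for the complementarity system. Proximal lower-level problems appear in [17]. The new step is to determine the multiplier and the SQP direction as a joint fixed point.

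§2 gives preliminaries and the relaxed problem. §3 presents the algorithm and its convergence. §4 contains examples, and §5 concludes.

## §2 Preliminaries and the relaxed problem

We write $w=(x,y)$. Gradients are columns, and $\nabla g$ is the Jacobian with respect to $w$. The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $C$ is $\Pi_C$, and $[\cdot]_+=\max\{\cdot,0\}$. For $c=(c',c'')\in\mathbf R^{n_2}\times\mathbf R^m$ and $\sigma>0$, put

$$
\omega(c)=\|c'\|_1+\|[c'']_+\|_1,\qquad N_\sigma=[-\sigma,\sigma]^{n_2}\times[0,\sigma]^m .
$$

Then $\sigma\omega(c)=\max_{\nu\in N_\sigma}\nu^\top c$.

We use Hoffman's lemma [18]: for every matrix $A$ there is $\kappa$ such that

$$
\operatorname{dist}(\zeta,\{\zeta':A\zeta'\le b\})\le\kappa\|[A\zeta-b]_+\|
$$

for all $\zeta$ and all $b$ for which the system is consistent.

We also use the bound $\operatorname{dist}(x,X)=O(\|[h(x)]_+\|)$ on bounded sets. For affine $h$ this is Hoffman's lemma. If $h_j(\mathring x)\le-\gamma<0$ for all $j$, it holds because $x+\frac{\alpha}{\alpha+\gamma}(\mathring x-x)\in X$ for $\alpha=\|[h(x)]_+\|_\infty$.

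**Assumption 2.1** For every $x\in X$ there is $\mathring y$ with $g_i(x,\mathring y)<0$ for all $i$.

We modify (1) by making the center of the Tikhonov term a variable. For $x\in X$, $z\in\mathbf R^{n_2}$ and $\varepsilon>0$, let

$$
y^\varepsilon(x,z)=\arg\min_y\Big\{f(x,y)-\varepsilon\sum_{i=1}^l\ln(-g_i(x,y))+\tfrac12\|y-z\|^2\Big\}.
$$

Let $y^0(x,z)$ minimize $f(x,y)+\frac12\|y-z\|^2$ subject to $g(x,y)\le0$. Under Assumption 2.1 these minimizers exist and are unique by strong convexity. For $\varepsilon\ge0$, we have $y=y^\varepsilon(x,z)$ if and only if some $v$ satisfies

$$
\nabla_yL(x,y,v)=z-y,\qquad v\ge0,\qquad g(x,y)\le0,\qquad -v_ig_i(x,y)=\varepsilon\quad(1\le i\le l). \tag{3}
$$

With $y=y^\varepsilon(x,z)$, define the residuals and the $l_1$ merit function by

$$
\xi=z-y,\qquad c=(\xi,G(x,y)),\qquad \varphi^\varepsilon_\sigma(x,z)=F(x,y)+\sigma\omega(c). \tag{4}
$$

The relaxed problem is to minimize $F(x,y^\varepsilon(x,z))$ subject to $x\in X$ and $\omega(c)=0$. For $\varepsilon=0$ it is equivalent to (BP).

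**Lemma 2.1** Let Assumption 2.1 hold.

(i) If $(y,v)$ satisfies (3), then for all $y'$ and all $u'\ge0$,

$$
\|y'-y\|^2\le\|\nabla_yL(x,y',u')+y'-z\|\,\|y'-y\|+(v-u')^\top g(x,y')+l\varepsilon. \tag{5}
$$

(ii) The solutions $(y,v)$ of (3) are bounded when $(x,z,\varepsilon)$ ranges over a bounded subset of $X\times\mathbf R^{n_2}\times[0,\infty)$. Each map $y^\varepsilon$, $\varepsilon\ge0$, is continuous.

**Proof** (i) The function $M(y,u)=L(x,y,u)+\frac12\|y-z\|^2$ is 1-strongly convex in $y$ for $u\ge0$. With $D=\|y'-y\|$, this gives

$$
M(y',v)\ge M(y,v)+\tfrac12D^2,\qquad M(y,u')\ge M(y',u')-\|\nabla_yM(y',u')\|D+\tfrac12D^2 .
$$

Add the two inequalities and use $(u'-v)^\top g(x,y)\le l\varepsilon$.

(ii) Near any point of $X$ there are $\mathring y$ and $\gamma>0$ with $g_i(x,\mathring y)\le-\gamma$ for all $i$. Taking $y'=\mathring y$ and $u'=0$ in (5) gives $D^2+\gamma\|v\|_1\le CD+l\varepsilon$ for a constant $C$. A finite covering yields boundedness. Continuity follows because (3) is preserved under limits and determines $y$ uniquely. ∎

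For $x\in X$ and $g(w)\le0$, put

$$
\Lambda(w,\xi)=\{u\ge0:\ \nabla_yL(w,u)=\xi,\ u^\top g(w)=0\}.
$$

This polyhedron is compact, by Lemma 2.1(ii) with $z=y+\xi$ and $\varepsilon=0$. The set $\Lambda(w,0)$ consists of the Lagrange multipliers of $(\mathrm P_x)$ at $y$.

## §3 An SQP method for the relaxed problem

We first define the stationarity conditions. They are stated at possibly infeasible points, since the feasibility of accumulation points has to be proved.

**Definition 3.1** Let $\bar x\in X$, $g(\bar w)\le0$, $\bar u\in\Lambda(\bar w,\bar\xi)$ and $\bar c=(\bar\xi,G(\bar w))$. A *Fritz John vector* at $(\bar w,\bar u)$ is a tuple $(\eta_0,\eta,\eta^g,\eta^h)$, with $\eta=(\eta^L,\eta^G)$ and $\eta_0,\eta^G,\eta^h\ge0$, such that

$$
0=\eta_0\nabla F+\nabla(\nabla_yL)^\top\eta^L+\nabla G^\top\eta^G+\nabla g^\top\eta^g+(\nabla h^\top\eta^h,0), \tag{6}
$$

$$
\eta_i^gg_i=0,\qquad \eta_j^hh_j=0\qquad\text{for all }i,j, \tag{7}
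$$

$$
g_i=0\ \Longrightarrow\ \Big[\nabla_yg_i^\top\eta^L=0\Big]\ \text{ or }\ \Big[\nabla_yg_i^\top\eta^L>0,\ \ \bar u_i=0,\ \ \eta^g_i\ge0\Big], \tag{8}
$$

$$
\eta^\top\bar c=\|\eta\|_\infty\,\omega(\bar c). \tag{9}
$$

All functions are evaluated at $(\bar w,\bar u)$. The pair $(\bar w,\bar u)$ is *M⁺-stationary* if $\omega(\bar c)=0$ and it has a Fritz John vector with $\eta_0=1$.

If $\omega(\bar c)=0$, the pair is feasible for (KP), and (9) reduces to $G^\top\eta^G=0$. At an index with $g_i=\bar u_i=0$, M-stationarity requires that $\eta^g_i$ and $\nabla_yg_i^\top\eta^L$ be both positive or have product zero. Definition 3.1 of [1] requires only a nonnegative product. Hence

$$
\text{M}^+\text{-stationary}\ \Longrightarrow\ \text{M-stationary}\ \Longrightarrow\ \text{weakly stationary in the sense of [1]}.
$$

**Definition 3.2** The *partial extended no nonzero abnormal multiplier constraint qualification* (partial ENNAMCQ) holds at $(\bar w,\bar u)$ if every Fritz John vector with $\eta_0=0$ has $\eta=0$.

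This condition does not require $\eta^g$ or $\eta^h$ to vanish. Any linear dependence among the active $\nabla g_i$ gives a nonzero Fritz John vector with $(\eta_0,\eta)=0$. The usual Fritz John condition is then vacuous, whereas the condition $(\eta_0,\eta)\ne0$ need not be.

We now construct the subproblem. Fix $(x,z,\varepsilon)$, a solution $(y,v)$ of (3), a number $\sigma>0$, a symmetric positive definite matrix $B$ and a step size $t\in(0,1]$. Derivatives below are evaluated at $w=(x,y)$. Put

$$
\beta=t^3,\qquad I=\{i:g_i(w)\ge-\beta\},\qquad J=\{j:h_j(x)\ge-\beta\}.
$$

Let $v^I$ be $v$ with the entries outside $I$ set to zero. The candidate lower-level multipliers form the nonempty polytope

$$
U=\{u\ge0:\ u_i=0\ (i\notin I),\ \ \|\nabla_yg^\top(u-v^I)\|_\infty\le\beta,\ \ \|u-v^I\|_\infty\le1/t\}.
$$

Take $u\in U$ and $\nu=(\mu,\lambda)\in N_\sigma$. The method has two variants, with scaling $\theta=1/(1+\|\nu\|)$ in Variant A and $\theta=1$ in Variant B. Set

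$$
H=\nabla(\nabla_yL)(w,u),\qquad \pi=\theta(\nabla F+H^\top\mu+\nabla G^\top\lambda).
$$

Define the multiplier direction $e$ by $e_i=0$ for $i\notin I$ and

$$
b_i=\theta\nabla_yg_i^\top\mu,\qquad a_i=[b_i-u_i/t]_+,\qquad e_i=a_i-b_i\qquad(i\in I).
$$

Since $e_i=-\min\{b_i,u_i/t\}$, we have for $i\in I$

$$
u_i+te_i\ge0,\qquad a_i(u_i+te_i)=0,\qquad |e_i|\le|b_i|,\qquad b_ie_i\le-e_i^2. \tag{10}
$$

The direction $d=(d_x,d_y)$ is the unique solution of

$$
\begin{aligned}(\mathrm{QP})\qquad\min_d\ \ &\pi^\top d+\tfrac12d^\top Bd\\
\text{s.t.}\ \ &-a_i-\beta\le\nabla g_i^\top d\le\beta,\quad i\in I,\\
&\nabla h_j^\top d_x\le\beta,\quad j\in J.\end{aligned}
$$

The point $d=0$ is strictly feasible, so optimality gives

$$
\pi^\top d\le-d^\top Bd. \tag{11}
$$

The predicted residual and the trial point are

$$
\hat c=(\hat\xi,\hat G)=c+t\,(Hd+\nabla_yg^\top e,\ \nabla G\,d),\qquad x^+=\Pi_X(x+td_x),\qquad z^+=y+td_y+\hat\xi .
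$$

Let $y^+=y^\varepsilon(x^+,z^+)$ and $w^+=(x^+,y^+)$, and let $c^+$ be the residual (4) at the trial point. With $\Delta=(x^+-x,\,td_y)$, put

$$
q_i=\nabla g_i^\top\Delta+\tfrac12\Delta^\top\nabla^2g_i\,\Delta,\qquad 1\le i\le l .
$$

Finally, let $\tilde c=c^+$ in Variant A and $\tilde c=\hat c$ in Variant B. Both $q$ and $\tilde c$ depend on $(u,\nu)$. The *subproblem* is to find $(u,\nu)\in U\times N_\sigma$ such that

$$
\max_{u'\in U}(u'-u)^\top q\le\beta, \tag{12}
$$

$$
\sigma\omega(\tilde c)-\nu^\top\tilde c\le\beta. \tag{13}
$$

Condition (12) says that the multiplier used in $H$ is one that the resulting step selects at second order.

**Lemma 3.1** Under Assumption 2.1, the left sides of (12) and (13) both vanish at some point of $U\times N_\sigma$. Moreover, (12) and (13) hold on a nonempty relatively open subset of $U\times N_\sigma$.

**Proof** Problem (QP) is strongly convex and strictly feasible, and its data are continuous in $(u,\nu)$. Hence $d$ is continuous in $(u,\nu)$. So are $q$ and, by Lemma 2.1(ii), $\tilde c$. By Brouwer's theorem, the map

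$$
(u,\nu)\mapsto\big(\Pi_U(u+q),\ \Pi_{N_\sigma}(\nu+\tilde c)\big)
$$

has a fixed point. There $u$ maximizes $q^\top u'$ over $U$, and $\nu$ maximizes $\tilde c^\top\nu'$ over $N_\sigma$. The second claim follows by continuity. ∎

**Remark** Any dense search therefore solves the subproblem after finitely many evaluations, although their number may be large. In Variant A, an evaluation requires one quadratic program, one projection and one lower-level barrier problem. Variant B needs no barrier problem and uses $F,G,f,g$ only through their Taylor data at $w$. If the gradients $\nabla_yg_i$, $i\in I$, are uniformly independent, then $U$ has diameter $O(\beta)$, and $u=v^I$ satisfies (12) for small $t$.

**Algorithm 1** (SQP with multiplier selection)

*Input:* $x_0\in X$, $z_0\in\mathbf R^{n_2}$, $\varepsilon_0\in(0,1]$, $\sigma_0>0$ and $\rho,\rho_1\in(0,1)$. Set $k=0$ and $\bar K=\emptyset$.

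1. Compute $(y_k,v_k)$ from (3) at $(x_k,z_k,\varepsilon_k)$, and choose $B_k$.
2. (Optional) If some point of $X\times\mathbf R^{n_2}$, obtained for instance by an ordinary SQP step, lowers $\varphi^{\varepsilon_k}_{\sigma_k}$ by at least $\varepsilon_k^2$, accept it and go to Step 4.
3. For $t=1,\rho,\rho^2,\dots$ with $t\ge\varepsilon_k$, solve (12)–(13). Accept the first trial point with
$$
\varphi^{\varepsilon_k}_{\sigma_k}(x^+,z^+)\le\varphi^{\varepsilon_k}_{\sigma_k}(x_k,z_k)-t^2. \tag{14}
$$
4. If a point was accepted, take it as $(x_{k+1},z_{k+1})$ and keep both parameters. Otherwise add $k$ to $\bar K$, keep $(x_k,z_k)$, and set $\varepsilon_{k+1}=\rho_1\varepsilon_k$. In that case set $\sigma_{k+1}=2\sigma_k$ in Variant A and $\sigma_{k+1}=\sigma_k$ in Variant B.
5. Set $k:=k+1$ and return to Step 1.

**Assumption 3.1** The matrices $B_k$ are symmetric, and there are $0<M_1\le M_2$ with $M_1\|d\|^2\le d^\top B_kd\le M_2\|d\|^2$ for all $k$ and $d$.

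The next theorem is the central estimate. It shows that (12) makes the linear prediction of the lower-level response accurate without any rank condition.

**Theorem 3.1** Let Assumptions 2.1 and 3.1 hold. Consider a sequence of subproblems with data $(x_k,z_k,\varepsilon_k,y_k,v_k,\sigma_k,B_k,t_k)$, where $\varepsilon_k\ge0$ and, in Variant B, $\sigma_k$ is constant. Suppose that $t_k\to0$ and that, for some $(\bar w,\bar v)$,

$$
\delta_k:=\varepsilon_k+\|w_k-\bar w\|+\|v_k-\bar v\|+\|\nabla h(x_k)-\nabla h(\bar x)\|=o(t_k^3). \tag{15}
$$

Put $\bar\xi=\nabla_yL(\bar w,\bar v)$ and $\Lambda=\Lambda(\bar w,\bar\xi)$. Let $(u_k,\nu_k)\in U_k\times N_{\sigma_k}$ satisfy (12). Then, with the index $k$ omitted, the following hold.

(i) $\operatorname{dist}(u,\Lambda)=O(\beta)$, the vectors $d$ and $e$ are bounded, and

$$
w^+=w+td+o(t),\qquad c^+=\hat c+o(t).
$$

(ii) We have

$$
\theta\big[F(w^+)-F(w)+\nu^\top(c^+-c)\big]\le-t\big(M_1\|d\|^2+\|e\|^2\big)+o(t). \tag{16}
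$$

(iii) If $d\to0$, $e\to0$ and $(u,\theta,\theta\nu)\to(\bar u,\eta_0,\eta)$, then (6)–(8) hold at $(\bar w,\bar u)$ for some $\eta^g$ and some $\eta^h\ge0$.

**Proof** (i) We proceed in three steps.

*The multiplier set.* Passing to the limit in (3) gives $\bar v\in\Lambda$. By (15), for large $k$ the sets $I$ and $J$ are the active sets of $g$ at $\bar w$ and of $h$ at $\bar x$. Let $A=\nabla_yg_I(\bar w)$, a matrix independent of $k$. Then

$$
\Lambda=\{u'\ge0:\ u'_i=0\ (i\notin I),\ A^\top u'_I=A^\top\bar v_I\}.
$$

Since $g$ is $C^2$, (15) gives $\nabla g(w)-\nabla g(\bar w)=o(\beta)$. Also $v^I-\bar v=o(\beta)$. As $\Lambda$ is compact, it follows that $\Lambda\subset U$ for large $k$.

Conversely, $u\in U$ implies $\|A^\top(u_I-\bar v_I)\|=O(\beta)(1+\|u\|)$. Hoffman's lemma gives the same bound for $\operatorname{dist}(u,\Lambda)$. Since $\Lambda$ is compact and $\beta\to0$, the vectors $u$ are bounded, and so $\operatorname{dist}(u,\Lambda)=O(\beta)$.

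The pair $(\theta,\theta\nu)$ is bounded in both variants. By (10) and (11), $e$ and $d$ are therefore bounded. The constraints of (QP) give $[h(x+td_x)]_+=o(t)$, and hence $\Delta=td+o(t)$.

*A correction of the step.* For $i\in I$, let $s_i$ be the projection of $-\nabla g_i^\top d$ onto $[0,a_i]$. The constraints of (QP) and (10) give

$$
q_I=-ts+o(t),\qquad s\ge0,\qquad s^\top(u_I+te_I)=0 .
$$

Thus $0\le u_I^\top s=-te_I^\top s$. Consequently

$$
e_I^\top s\le0,\qquad u^\top q=o(t). \tag{17}
$$

Let $\chi=\max_{u'\in\Lambda}q^\top u'$. From $\operatorname{dist}(u,\Lambda)=O(\beta)$, the inclusion $\Lambda\subset U$ and (12), we obtain

$$
u^\top q-O(\beta)\le\chi\le u^\top q+\beta. \tag{18}
$$

In particular $\chi=o(t)$. By linear programming duality,

$$
\chi=\min_\zeta\{-\bar v_I^\top A\zeta:\ q_I+A\zeta\le0\},
$$

and the minimum is attained. Hence the system

$$
A\zeta\le-q_I,\qquad -\bar v_I^\top A\zeta\le\chi \tag{19}
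$$

is consistent. Its matrix does not depend on $k$, and $\zeta=0$ violates it by $o(t)$. By Hoffman's lemma, it has a solution $\zeta=o(t)$. If $I$ is empty, take $\zeta=0$.

*Comparison with the true response.* Put $y'=y+td_y+\zeta$ and $u'=u+te\ge0$. Since $g_I(w)=o(t^3)$ and $\zeta=o(t)$, a second-order expansion at $w$ gives

$$
g_I(x^+,y')=q_I+A\zeta+o(t^2).
$$

The other components of $g(x^+,y')$ are negative for large $k$. So (19) yields

$$
[g(x^+,y')]_+=o(t^2). \tag{20}
$$

Using $A^\top(u_I-\bar v_I)=O(\beta)$ and then (17)–(19), we also get

$$
\begin{aligned}
-u'^\top g(x^+,y')&=-u^\top q-\bar v_I^\top A\zeta-te_I^\top(q_I+A\zeta)+o(t^2)\\
&\le(\chi-u^\top q)+t^2e_I^\top s+o(t^2)\ \le\ o(t^2).
\end{aligned} \tag{21}
$$

By (3), (15) and the definition of $U$, we have $\nabla_yL(w,u)=\xi+O(\beta)$. A first-order expansion then gives $\nabla_yL(x^+,y',u')=\hat\xi+o(t)$. Since $y'-z^+=\zeta-\hat\xi$,

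$$
\nabla_yL(x^+,y',u')+y'-z^+=o(t). \tag{22}
$$

Apply (5) at $(x^+,z^+)$. The multiplier of $y^+$ is nonnegative, and it is bounded by Lemma 2.1(ii). With (20)–(22) and $\varepsilon=o(t^3)$, we find

$$
\|y'-y^+\|^2\le o(t)\|y'-y^+\|+o(t^2).
$$

Hence $y^+=y+td_y+o(t)$ and $z^+-y^+=\hat\xi+o(t)$. Expanding $G$ completes the proof of (i).

(ii) By (i) and the boundedness of $(\theta,\theta\nu)$, the left side of (16) equals

$$
t\Big(\pi^\top d+\sum_{i\in I}b_ie_i\Big)+o(t).
$$

Now use (10) and (11).

(iii) The KKT conditions of (QP) read

$$
\pi+Bd+\nabla g_I(w)^\top p+(\nabla h_J(x)^\top\gamma,0)=0,\qquad\gamma\ge0. \tag{23}
$$

Here $p_i>0$ only if $\nabla g_i^\top d=\beta$, and $p_i<0$ only if $\nabla g_i^\top d=-a_i-\beta$. Likewise $\gamma_j>0$ only if $\nabla h_j^\top d_x=\beta$. Multiplying (23) by $d$ shows that $\beta(\|p\|_1+\|\gamma\|_1)$ is bounded. By (15), we may therefore evaluate the two Jacobians in (23) at $\bar w$, with an error $o(1)$.

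For $i\in I$, let $\bar b_i=\nabla_yg_i(\bar w)^\top\eta^L$. Since $e\to0$, we have $a_i\to\bar b_i$, so $\bar b_i\ge0$. Suppose that $\bar b_i>0$. Then (10) gives $u_i=-te_i$ for large $k$, so $\bar u_i=0$. Since $d\to0$, the lower bound on $\nabla g_i^\top d$ is eventually inactive, so $p_i\ge0$.

It follows that $-\lim\pi$ lies in the closure of the cone

$$
\big\{\nabla g_I(\bar w)^\top p+(\nabla h_J(\bar x)^\top\gamma,0):\ \gamma\ge0,\ \ p_i\ge0\text{ whenever }\bar b_i>0\big\}.
$$

This cone is finitely generated and hence closed. A representation of $-\lim\pi$ in it, extended by zeros, gives $\eta^g$ and $\eta^h$. ∎

**Theorem 3.2** Let Assumption 2.1 hold, and let the sequence $\{(x_k,y_k)\}$ of Algorithm 1 be bounded. Then $\bar K$ is infinite, $\varepsilon_k\to0$, and $\{z_k\}$ and $\{v_k\}$ are bounded.

**Proof** Let $F_*=\inf_kF(w_k)$, which is finite. If $\bar K$ were finite, the parameters would eventually be constant. Every later iteration would lower the merit function by a fixed amount, although its values are at least $F_*$. So $\bar K$ is infinite and $\varepsilon_k\to0$.

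Put $W_k=\omega(c_k)+(F(w_k)-F_*)/\sigma_k$. For $k\notin\bar K$ we have $W_{k+1}\le W_k$. For $k\in\bar K$, inequality (5) with $(y',u')=(y_{k+1},v_{k+1})$ gives $\|y_{k+1}-y_k\|^2\le2l\varepsilon_k$. Since $F$ and $G$ are Lipschitz on bounded sets and $\sigma_k$ is nondecreasing, $W_{k+1}\le W_k+C\sqrt{\varepsilon_k}$ for a constant $C$.

These increments are summable over $\bar K$. Thus $\|z_k-y_k\|_1\le W_k$ is bounded, and Lemma 2.1(ii) bounds $v_k$. ∎

We can now prove the main theorem.

**Theorem 3.3** Let Assumptions 2.1 and 3.1 hold, and let the sequence $\{(x_k,y_k)\}$ of Algorithm 1 be bounded. Let $\bar w$ be any accumulation point of $\{(x_k,y_k)\}_{k\in\bar K}$. Then there are $\bar\xi$, a multiplier $\bar u\in\Lambda(\bar w,\bar\xi)$ and a Fritz John vector at $(\bar w,\bar u)$ with

$$
(\eta_0,\eta^L,\eta^G)\ne0 .
$$

They can be chosen so that the following also hold.

(i) In Variant A, $(\bar w,\bar u)$ is M⁺-stationary whenever $\eta_0>0$. This is the case if the partial ENNAMCQ holds at $(\bar w,\bar u)$, or if the vectors $\nu=(\mu,\lambda)$ computed in Step 3 remain bounded.

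(ii) In Variant B, $\eta_0=1$, and either $(\bar w,\bar u)$ is M⁺-stationary or $\|\eta\|_\infty=\sigma_0$.

**Proof** By Theorem 3.2, along a subsequence of $\bar K$ we have $(w_k,v_k)\to(\bar w,\bar v)$, and the quantity $\delta_k$ in (15) tends to zero. Choose indices $k_1<k_2<\cdots$ in this subsequence with $\delta_{k_n}\le\rho^{4n}$. Since $\rho^n\ge\varepsilon_{k_n}$, the step size $t=\rho^n$ was tried and rejected at iteration $k_n$. These subproblems satisfy (15), so Theorem 3.1 applies to them. We again omit the index.

In both variants,

$$
\sigma\omega(c^+)\le\nu^\top c^++o(t).
$$

In Variant A this is (13). In Variant B it follows from (13), because $c^+=\hat c+o(t)$ and $\sigma$ is constant. Combining it with the failure of (14) gives

$$
\sigma\omega(c)-\nu^\top c\le F(w^+)-F(w)+\nu^\top(c^+-c)+o(t).
$$

Multiply by $\theta\le1$ and use (16):

$$
\theta\big(\sigma\omega(c)-\nu^\top c\big)+t\big(M_1\|d\|^2+\|e\|^2\big)\le o(t). \tag{24}
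$$

Since $\sigma\omega(c)\ge\|\nu\|_\infty\omega(c)\ge\nu^\top c$, we conclude that $d\to0$, $e\to0$ and

$$
\theta\big(\|\nu\|_\infty\omega(c)-\nu^\top c\big)\to0,\qquad \theta\big(\sigma-\|\nu\|_\infty\big)\omega(c)\to0. \tag{25}
$$

Pass to a subsequence on which $(u,\theta,\theta\nu)\to(\bar u,\eta_0,\eta)$. By (3), $c\to\bar c=(\bar\xi,G(\bar w))$. Theorem 3.1 gives $\bar u\in\Lambda(\bar w,\bar\xi)$ and (6)–(8). The first limit in (25) gives (9).

In Variant A we have $\eta_0+\|\eta\|=1$. If $\eta_0>0$, then $\nu$ is bounded along the subsequence while $\sigma\to\infty$. The second limit in (25) forces $\omega(\bar c)=0$, and division by $\eta_0$ gives M⁺-stationarity. The partial ENNAMCQ excludes $\eta_0=0$. So does boundedness of $\nu$, which keeps $\theta$ away from zero.

In Variant B we have $\eta_0=1$, and (25) gives $(\sigma_0-\|\eta\|_\infty)\,\omega(\bar c)=0$. ∎

The next theorem gives sufficient conditions for the partial ENNAMCQ.

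**Theorem 3.4** Let $(\bar w,\bar u)$ be as in Definition 3.1. The partial ENNAMCQ holds there in each of the following cases.

(i) $m=0$, and $\zeta^\top\nabla^2_{yy}L(\bar w,\bar u)\zeta>0$ for every $\zeta\ne0$ that satisfies $\nabla_yg_i^\top\zeta\le0$ for all active $i$, with equality when $\bar u_i>0$.

(ii) $(\bar w,\bar u)$ is feasible for (KP) and satisfies MPEC-MFCQ.

**Proof** Take a Fritz John vector with $\eta_0=0$.

(i) By (7) and (8), $\eta_i^g\nabla_yg_i^\top\eta^L\ge0$ for every $i$. When $m=0$, multiplying the $y$-component of (6) by $\eta^L$ therefore gives, for any Fritz John vector,

$$
(\eta^L)^\top\nabla^2_{yy}L\,\eta^L\le-\eta_0\nabla_yF^\top\eta^L. \tag{26}
$$

By (8), $\zeta=-\eta^L$ satisfies the linear conditions in (i). Since $\eta_0=0$, (26) forces $\eta^L=0$.

(ii) In multiplier form (see [6, Lemma 2.12]), MPEC-MFCQ says that only the zero vector satisfies (6) and (7) with $\eta_0=0$, $\eta^G,\eta^h\ge0$, $G^\top\eta^G=0$, and $\nabla_yg_i^\top\eta^L=0$ whenever $\bar u_i>0$. Our vector satisfies these conditions by (8) and (9). ∎

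At feasible points, case (ii) includes MPEC-LICQ and the linear independence condition of [1, Theorem 3.4]. Case (i) allows arbitrary dependence among the active gradients.

**Corollary 3.1** Under the hypotheses of Theorem 3.3, suppose that $m=0$ and that $\nabla^2_{yy}f(\bar w)$ has smallest eigenvalue $\kappa>0$. In Variant A, $\bar w\in\mathcal F$, and $(\bar w,\bar u)$ is M⁺-stationary for some $\bar u\in\Lambda(\bar w,0)$. The same holds in Variant B if $\sigma_0>\|\nabla_yF(\bar w)\|/\kappa$.

**Proof** Convexity of $g$ in $y$ gives $\nabla^2_{yy}L\succeq\nabla^2_{yy}f$. For Variant A, combine Theorems 3.3(i) and 3.4(i). For Variant B, (26) gives $\|\eta\|_\infty\le\|\nabla_yF(\bar w)\|/\kappa<\sigma_0$, and Theorem 3.3(ii) applies. ∎

All iterates lie in $\{(x,y):x\in X,\ g(x,y)\le0\}$. If this set is bounded, no hypothesis on $\{(x_k,y_k)\}$ is needed.

Finally, the conditions reached by the algorithm are necessary for optimality.

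**Theorem 3.5** Let Assumption 2.1 hold, and let $\bar w$ be a local minimizer of (BP).

(i) For some $\bar u\in\Lambda(\bar w,0)$ there is a Fritz John vector with $(\eta_0,\eta)\ne0$. In particular, $(\bar w,\bar u)$ is M⁺-stationary if $m=0$ and $\nabla^2_{yy}f(\bar w)$ is positive definite.

(ii) Suppose that for some $\kappa>0$,

$$
\operatorname{dist}(w,\mathcal F)\le\kappa\,\omega(\xi,G(w)) \tag{27}
$$

for all $(w,\xi)$ near $(\bar w,0)$ with $x\in X$, $g(w)\le0$ and $\Lambda(w,\xi)\ne\emptyset$. Then $(\bar w,\bar u)$ is M⁺-stationary for some $\bar u\in\Lambda(\bar w,0)$.

**Proof** Form the subproblems of Variant A at $(x,z,\varepsilon)=(\bar x,\bar y,0)$, with a fixed $v\in\Lambda(\bar w,0)$, the identity matrix as $B$, and $t_k\to0$. Then $w=\bar w$, $c=(0,G(\bar w))$, and (15) holds trivially. By Lemma 3.1, choose $(u,\nu)$ so that the left sides of (12) and (13) vanish. Thus $\nu^\top c^+=\sigma\omega(c^+)\ge0$. We choose $\sigma_k$ so that

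$$
\theta\big[F(w^+)-F(\bar w)+\nu^\top c^+\big]\ge-o(t). \tag{28}
$$

For (i), let $\sigma_k\to\infty$. Theorem 3.1(i) gives $w^+-\bar w=O(t)$. If $\omega(c^+)=0$, then $w^+\in\mathcal F$, so $F(w^+)\ge F(\bar w)$ for large $k$. If $\omega(c^+)>0$, then $\|\nu\|_\infty=\sigma_k$, so $\theta\le1/\sigma_k$, while $F(w^+)-F(\bar w)=O(t)$. In both cases (28) holds.

For (ii), take a constant $\sigma$ larger than $\kappa$ times a local Lipschitz constant of $F$. Comparing $w^+$ with a nearest point of $\mathcal F$ and using (27) gives $F(w^+)+\sigma\omega(c^+)\ge F(\bar w)$ for large $k$. This implies (28).

Now (16) and (28) yield

$$
-\theta\nu^\top c+t\big(\|d\|^2+\|e\|^2\big)\le o(t),
$$

where $-\nu^\top c\ge0$. Hence $d\to0$, $e\to0$ and $\theta\nu^\top c\to0$. Along a subsequence, Theorem 3.1(iii) gives (6)–(8) with $\eta_0+\|\eta\|=1$, and the last limit gives (9). The second sentence of (i) follows from Theorem 3.4(i). In (ii), $\nu$ is bounded, so $\eta_0>0$. ∎

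Condition (27) is an error bound of the kind studied in [10, 11]. It does not measure distance in the variable $u$, and here $g$ may depend on $x$.

## §4 Examples

The following examples are worked out by hand. All have $m=0$ and satisfy Assumption 2.1.

**Example 4.1** (The bound on (2) matters.) Let $X=\mathbf R^2$, $y\in\mathbf R^2$ and

$$
F=y_2-x_1^2x_2,\qquad f=\tfrac12(y_1-1)^2+\tfrac12(y_2-x_2)^2,\qquad g_{1,2}=y_1\pm x_1y_2 .
$$

The origin is feasible. There the $x_2$- and $y_2$-components of (6) read $-\eta^L_2=0$ and $\eta_0+\eta^L_2=0$. So the origin is not weakly stationary for any lower-level multiplier.

For $x_2=0$, the minimizer of (1) is $y=(-s,0)$, where $s>0$ solves $(1+\varepsilon r)s^2+s=2\varepsilon$. At such a point,

$$
\frac{\partial y_2}{\partial x_1}=0,\qquad \frac{\partial y_2}{\partial x_2}=\frac1{1+\varepsilon r+2\varepsilon x_1^2/s^2}.
$$

We therefore obtain an exact KKT point of $(\mathrm P^\varepsilon)$ by choosing $x_1>0$ with

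$$
x_1^2\big(1+\varepsilon r+2\varepsilon x_1^2/s^2\big)=1 .
$$

Since $s\le2\varepsilon$, we have $x_1^4\le2\varepsilon$, and these points tend to the origin. The quantities $-\varepsilon/g_i\to\frac12$ and $\mu=(0,-x_1^2)$ are bounded. Only (2) diverges, with $|p_i|\sim1/(2x_1)$.

Sequential optimality conditions do not exclude the origin either. The points $(x_1,0,0,0)$ with $x_1\neq0$ and $u=(\frac12,\frac12)$ are feasible for (KP). They satisfy the strong stationarity system with residual $x_1^2$, using $\eta^L=0$ and $\eta^g=(-1,1)/(2x_1)$. Hence the asymptotic regularity conditions of [8, 9] fail at their limit. MPEC-MFCQ also fails, since $\nabla g_1=\nabla g_2$ at the origin.

The partial ENNAMCQ holds by Theorem 3.4(i). Under the hypotheses of Theorem 3.3, the origin cannot be an accumulation point of $\{w_k\}_{k\in\bar K}$ in Variant A.

**Example 4.2** (The multiplier has to be selected.) Let $X=\mathbf R$, $y\in\mathbf R^2$ and

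$$
F=x^2+y_2,\qquad f=\tfrac12(y_1-2)^2+\tfrac12(y_2-x)^2,\qquad g_{1,2}=y_1\pm xy_2 .
$$

The multiplier $u=(\frac32,\frac12)$ shows that $S(x)=\{0\}$ for all $x$. So the origin is the unique solution, and $\Lambda(0,0)=\{u\ge0:u_1+u_2=2\}$.

With $\eta_0=1$, equation (6) requires $\eta_2^L=-1$ and $u_1-u_2=1$. Stationarity thus holds only at $u=(\frac32,\frac12)$, which is neither a vertex nor the analytic center of the multiplier set. A related example is given in [11].

**Example 4.3** (Limits of the conclusion.) Let $h(x)=x$, $F=x^2-y$, $f=\frac12(y-x)^2$ and $g=-y$. The origin is the unique solution, with $u=0$. Equation (6) with $\eta_0=1$ gives $\eta^L=\eta^h\ge0$ and $\eta^g=\eta^L-1$. Strong stationarity would also require $\eta^L\le0$ and $\eta^g\ge0$, which is impossible. So strong stationarity cannot replace M⁺-stationarity in Theorem 3.5.

Next let $X=\mathbf R$, $F=x^2+y$, $f=y^4$ and $g=y^2-1$. At every feasible point, (6) and (7) force $\eta_0=0$. So convexity and Slater's condition alone cannot guarantee $\eta_0>0$ at a feasible limit.

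## §5 Conclusion

For bilevel programs with a convex lower level satisfying Slater's condition, we selected the lower-level multiplier and the SQP direction jointly. This removes the bound on (2) required in [1] and strengthens the conclusion from C- to M-stationarity. For bounded runs under Assumption 3.1, the only remaining qualification concerns the multipliers of $G$ and $\nabla_yL$. It holds automatically when $m=0$ and $\nabla^2_{yy}f$ is positive definite. The same estimate yields a necessary optimality condition without any rank assumption. We have not tested the method numerically, and solving its fixed-point subproblem efficiently remains open.
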